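# Repeated addition suffices to approximate hyperteachers

Claude

*Autonomous unpublished manuscript*

## Abstract

How much approximation theory does it take to show that a standard neural network can represent a whole compositional task family? Redhardt, Akram and Schug proved that a ReLU multilayer perceptron with $\mathcal O(1/\sqrt\varepsilon+M)$ neurons approximates a hyperteacher with $M$ modules to error $\varepsilon$. Their argument interpolates the square function, estimates the interpolation error and recovers products by polarization. Here, we prove the same theorem without any of these steps. The network multiplies by repeated addition, always counting down the larger factor. All steps of this loop but one are exact, and the exception involves two factors that are both small. The proof uses one short lemma and no outside results, and it extends to hyperteachers with several layers.

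## 1 Introduction

A small set of modules can be combined into exponentially many tasks. A network of moderate size can only solve all of them if it exploits the structure they share. Redhardt, Akram and Schug [1, Theorem 3.1] show that an ordinary multilayer perceptron can do so for *hyperteachers*, the task families in which each task is a neural network whose weights are a linear combination of module weights.

The difficulty in this theorem is multiplication. The weights of the task network depend on the task, so the student must multiply two quantities that both vary with its input. Already in the smallest case, the target is $(x,z)\mapsto\mathrm{ReLU}(zx)$. The usual solution, followed in [1] and in much of the literature [2, 3, 4], is to approximate $t^2$ first and then express products through squares. This leads us to ask:

> **Can a ReLU network simply multiply by repeated addition?**

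It can, provided that it sorts the two factors before each addition. This note makes two **contributions**:

- We prove the theorem of [1] at full strength from the identity $ab=a(b-\eta)+\eta a$. The proof involves no squaring network, interpolation or polarization.
- We obtain the multilayer extension in the same way. In both cases the hidden width is independent of $M$ and $\varepsilon$.

## 2 Hyperteachers and multilayer perceptrons

We first fix the target functions and the way in which neurons are counted. Throughout, $\|\cdot\|$ denotes the maximum norm of a vector and the induced operator norm of a matrix.

### 2.1 Hyperteachers

**Definition 2.1** (Hyperteacher [1, 5]). Given modules $\boldsymbol\Theta_1,\dots,\boldsymbol\Theta_M\in\mathbb R^{H\times I}$ and a readout $\boldsymbol\Omega\in\mathbb R^{O\times H}$, the hyperteacher maps an input $\boldsymbol x\in\mathbb R^I$ and task constituents $\boldsymbol z\in\mathbb R^M$ to

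$$
f(\boldsymbol x,\boldsymbol z)=\boldsymbol\Omega\,\mathrm{ReLU}\big(\boldsymbol W(\boldsymbol z)\,\boldsymbol x\big),
\qquad
\boldsymbol W(\boldsymbol z)=\sum_{m=1}^M z_m\boldsymbol\Theta_m .
$$

Module biases are covered by appending a constant coordinate to $\boldsymbol x$.

An *$L$-layer hyperteacher* has modules $\boldsymbol\Theta_{l,m}\in\mathbb R^{H_l\times H_{l-1}}$ for $l=1,\dots,L$ and outputs $\boldsymbol\Omega\boldsymbol h_L$, where

$$
\boldsymbol h_0=\boldsymbol x,\qquad
\boldsymbol h_l=\mathrm{ReLU}\big(\boldsymbol W_l(\boldsymbol z)\,\boldsymbol h_{l-1}\big),\qquad
\boldsymbol W_l(\boldsymbol z)=\sum_{m=1}^M z_m\boldsymbol\Theta_{l,m}.
$$

### 2.2 Multilayer perceptrons

A ReLU multilayer perceptron alternates affine maps with the coordinatewise map $\mathrm{ReLU}(t)=\max(t,0)$, starting and ending with an affine map. It has no skip connections. Consecutive affine maps merge into one, so affine operations cost no hidden neurons. A nonnegative number passes unchanged through one neuron, and a signed number passes through two as $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$.

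As in [1], implied constants may depend on the dimensions and depth of the task network, the readout, the input set and the bound on the modules. They do not depend on $M$ or $\varepsilon$.

## 3 Repeated addition suffices to approximate hyperteachers

In this section, we state the results and explain the mechanism behind them. The complete proofs are in Appendix A.

### 3.1 A network of fixed width captures all tasks

**Theorem 3.1.** *Fix a compact set $\mathcal X\subset\mathbb R^I$, a readout $\boldsymbol\Omega$ and a uniformly bounded sequence of modules $(\boldsymbol\Theta_m)$. For every $M\ge1$ and $\varepsilon>0$, some ReLU multilayer perceptron $g$ with $\mathcal O(1/\sqrt\varepsilon+M)$ neurons satisfies*

$$
\|g(\boldsymbol x,\boldsymbol z)-f(\boldsymbol x,\boldsymbol z)\|\le\varepsilon
\qquad\text{whenever }\boldsymbol x\in\mathcal X\text{ and }\|\boldsymbol z\|_1\le1 .
$$

*Its hidden layers can be taken to have width at most $5IH$.*

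Apart from the added bound on the width, this is Theorem 3.1 of [1]. In our construction, the term $M$ only counts the input neurons that hold $\boldsymbol z$. The extension given in the appendix of [1] follows as well.

**Theorem 3.2.** *For fixed $L$, Theorem 3.1 also holds for $L$-layer hyperteachers with uniformly bounded modules, with hidden width at most $(2L+5)\max_l H_l^2$.*

### 3.2 Sorting the factors leaves a single inexact step

To multiply $a,b\ge0$, keep a running total $c$ and repeat the following instruction with a small step size $\eta$:

> Add $\eta$ times the smaller factor to the total. Lower the larger factor by $\eta$, stopping at zero.

Geometrically, we cut strips of width $\eta$ from an $a\times b$ rectangle, always shortening its longer side, and add up their areas. For example, with $\eta=1$ the state $(a,b,c)$ for the product $1.2\cdot2.5=3$ evolves as

$$
(1.2,\,2.5,\,0)\to(1.2,\,1.5,\,1.2)\to(1.2,\,0.5,\,2.4)\to(0.5,\,0.2,\,2.9)\to(0.2,\,0,\,3.1).
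$$

The quantity $ab+c$ equals $3$ until the last step.

Sorting serves two purposes. First, it gives the required accuracy. Counting down a fixed factor would leave a long thin strip with area of order $\eta$. Counting down the larger factor is exact until the remainder fits inside an $\eta\times\eta$ square. Hence $\mathcal O(1/\eta)$ steps give error $\eta^2$, which is the rate $1/\sqrt\varepsilon$.

Second, sorting removes the need for a stopping test, which would be discontinuous and thus unavailable to a ReLU network. A factor that reaches zero is the smaller one, so all later steps add nothing.

## 4 Related work

Hyperteachers were used to study compositional generalization by Schug et al. [5], and the theorem considered here is due to Redhardt, Akram and Schug [1]. Their proof passes through three lemmas. The first represents a piecewise linear interpolant by ReLUs and bounds its error for $t^2$. The second applies polarization, and the third assembles the matrix-vector product. We keep their outer reduction, which forms $\boldsymbol W(\boldsymbol z)$ first so that only $IH$ scalar products remain. The simplification concerns these products: a loop invariant takes the place of the interpolant, its ReLU representation, its error estimate and the passage from squares to products.

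Several other multiplication networks are known, and they depend more favorably on $\varepsilon$. Yarotsky [2] obtains logarithmic size by expanding dyadic interpolants of $t^2$ in the sawtooth functions of Telgarsky [6] and then polarizing. He, Li and Xu [3] interpret this construction through finite elements. Safran and Shamir [7] extract the binary digits of one factor and imitate long multiplication.

Closest in spirit is Huybrechs [8], who treats ReLU networks as algorithms and uses exact minimum and maximum gates for sorting. He analyzes the square through an exact folding recursion. He also multiplies without squares, by folding the domain at dyadic scales and undoing the reflections afterwards, and he notes that reducing only one factor is first-order accurate. The loop of Section 3.2 works at a single scale and has no digits to extract or reflections to undo.

Repeated addition and its invariant $ab+c$ are classical material in program verification. We have not seen the sorted loop used as a ReLU multiplier.

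## 5 Discussion

We have shown that the approximation theorem for hyperteachers follows from the distributive law and the ability of a ReLU to sort two numbers. The resulting network repeats one block of nine neurons. Both terms of the bound have a direct meaning: $M$ counts the task inputs, and $1/\sqrt\varepsilon$ counts the strips that must be cut before the remaining area is of order $\varepsilon$.

**Limitations.** The theorem of [1] bounds the number of neurons and places no restriction on depth. Their network has fixed depth and growing width, whereas ours has fixed width and growing depth. Moreover, the rate $1/\sqrt\varepsilon$ is not optimal for deep networks [2]. Appendix B gives two variants of repeated addition that address these points separately, one with two hidden layers and one with logarithmically many hidden neurons. Neither is needed for Theorems 3.1 and 3.2. All of these results concern representation and do not say which solution training will find.

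# Appendix

## A Proofs

### A.1 Single layer hyperteacher

We first check that the loop multiplies and then run it once for each weight of the task network. For $\eta>0$, one step of the loop is

$$
T(a,b,c)=\Big(\min(a,b),\ \ \mathrm{ReLU}\big(\max(a,b)-\eta\big),\ \ c+\eta\min(a,b)\Big).
$$

**Lemma A.1.** *Let $n\ge1$ be an integer, $c\in\mathbb R$, and $a,b\ge0$ with $a+b\le n\eta$. Then the last coordinate of $T^n(a,b,c)$ is within $\eta^2$ of $ab+c$.*

*Proof.* While the larger factor exceeds $\eta$, a step preserves $ab+c$ and lowers $a+b$ by $\eta$. After at most $n-1$ such steps, both factors therefore lie in $[0,\eta]$. The next step adds $\eta\min(a,b)$ to $c$ in place of the remaining product $ab$, and both of these numbers lie in $[0,\eta^2]$. From then on one factor is zero, so $c$ no longer changes. $\square$

*Proof of Theorem 3.1.* For $a,b\ge0$, the map $T$ is a multilayer perceptron with hidden layers of five and four neurons. The first layer holds $a$, $b$, $\mathrm{ReLU}(\pm c)$ and $d=\mathrm{ReLU}(a-b)$, which gives $\min(a,b)=a-d$ and $\max(a,b)=b+d$. The second holds the two new factors, which are again nonnegative, and the positive and negative parts of the new total.

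Let $R>0$ bound the absolute values of the entries of all modules and of all $\boldsymbol x\in\mathcal X$. Since $\|\boldsymbol z\|_1\le1$, it also bounds the entries $w_{ji}$ of $\boldsymbol W(\boldsymbol z)$. For an integer $n\ge1$, set $\eta=4R/n$. In parallel for all pairs $(j,i)$, apply $T^n$ to

$$
(a,b,c)=\big(w_{ji}+R,\ \ x_i+R,\ \ -R(w_{ji}+x_i+R)\big).
$$

This triple is affine in $(\boldsymbol x,\boldsymbol z)$ and satisfies $a,b\in[0,2R]$ and $ab+c=w_{ji}x_i$. By Lemma A.1, the final total $p_{ji}$ is within $\eta^2$ of $w_{ji}x_i$. Let the network output $g=\boldsymbol\Omega\,\mathrm{ReLU}\big((\sum_i p_{ji})_j\big)$. As ReLU is $1$-Lipschitz,

$$
\|g-f\|\le\|\boldsymbol\Omega\|\,I\,\eta^2\le\varepsilon
\qquad\text{for}\quad
n=1+\Big\lfloor4R\sqrt{I\|\boldsymbol\Omega\|/\varepsilon}\Big\rfloor .
$$

The network has $I+M$ inputs, $O$ outputs and $9IHn+H$ hidden neurons, in layers of width at most $5IH$. The total is $\mathcal O(1/\sqrt\varepsilon+M)$. $\square$

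### A.2 Multilayer hyperteacher

We now chain $L$ copies of this construction.

*Proof of Theorem 3.2.* Write $H=\max_{0\le l\le L}H_l$, and let $B\ge1$ bound the absolute values of the entries of all modules and of all $\boldsymbol x\in\mathcal X$. Put $\kappa=HB+1$ and $R=\kappa^LB$, so that $\|\boldsymbol W_l(\boldsymbol z)\|\le\kappa-1$. Take $n$ large enough that $\delta=H(4R/n)^2\le1$.

Appendix A.1 provides a block that maps $(\boldsymbol W,\boldsymbol v)$ to $\mathrm{ReLU}(\boldsymbol W\boldsymbol v)$ with error at most $\delta$ whenever all entries lie in $[-R,R]$. It has $2n+1$ hidden layers of width at most $5H^2$. Set $\hat{\boldsymbol h}_0=\boldsymbol x$, and let $\hat{\boldsymbol h}_l$ be the output of such a block on $(\boldsymbol W_l(\boldsymbol z),\hat{\boldsymbol h}_{l-1})$. If $\|\hat{\boldsymbol h}_{l-1}\|\le R$, then

$$
\|\hat{\boldsymbol h}_l\|\le(\kappa-1)\|\hat{\boldsymbol h}_{l-1}\|+\delta,
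\qquad
\|\hat{\boldsymbol h}_l-\boldsymbol h_l\|\le(\kappa-1)\|\hat{\boldsymbol h}_{l-1}-\boldsymbol h_{l-1}\|+\delta .
$$

By induction, $\|\hat{\boldsymbol h}_l\|\le\kappa^lB\le R$ and $\|\hat{\boldsymbol h}_l-\boldsymbol h_l\|\le\kappa^l\delta$ for all $l\le L$. The output $\boldsymbol\Omega\hat{\boldsymbol h}_L$ thus has error at most $\|\boldsymbol\Omega\|\kappa^L\delta$, which is at most $\varepsilon$ for some $n=\mathcal O(1+1/\sqrt\varepsilon)$.

The matrices $\boldsymbol W_l(\boldsymbol z)$ have at most $LH^2$ entries in total. We compute them in the first affine map and carry each one forward with two neurons per layer. This gives $L(2n+1)$ hidden layers of width at most $(2L+5)H^2$, and hence $\mathcal O(1/\sqrt\varepsilon+M)$ neurons including the inputs and outputs. $\square$

## B Additional results

The error bounds in Appendix A use the loop only as a network that approximates $wx$ on $[-R,R]^2$. Either of the following variants can take its place.

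### B.1 Adding in parallel requires only two hidden layers

**Lemma B.1.** *For every integer $n\ge1$, a single hidden layer of fewer than $6n$ neurons approximates $wx$ on $[-R,R]^2$ with error at most $(2R/n)^2$.*

*Proof.* Write $t_+=\mathrm{ReLU}(t)$ and $\eta=2R/n$. For real $w$ and $x$, define

$$
P(w,x)=\eta\sum_{k\in\mathbb Z}\Big[(k\eta+w+x)_+-(k\eta+w)_+-(k\eta+x)_++(k\eta)_+\Big].
$$

A bracket vanishes when its four arguments are all nonnegative or all nonpositive, in particular when $|k|\eta\ge|w|+|x|$. On $[-R,R]^2$, only the terms with $|k|<n$ remain, and each needs three neurons.

Let $d_k=(k\eta+w+x)_+-(k\eta+x)_+$, which equals $0$ for very negative $k$ and $w$ for large $k$. Then

$$
P(w,x+\eta)-P(w,x)=\eta\sum_k(d_{k+1}-d_k)=\eta w .
$$

So $P(w,x)-wx$ has period $\eta$ in $x$, and by symmetry also in $w$. On $[0,\eta]^2$, only $k=-1$ contributes, and both $P=\eta(w+x-\eta)_+$ and $wx$ lie in $[0,\eta^2]$. $\square$

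Taking $p_{ji}=P(w_{ji},x_i)$ in Appendix A.1 gives error $\varepsilon$ with $\mathcal O(1/\sqrt\varepsilon+M)$ neurons and two hidden layers. The function $P$ is the standard finite element interpolant of the product studied in [3], analyzed here through periodicity.

### B.2 Halving the step size leads to logarithmic size

**Lemma B.2.** *For every integer $n\ge1$, a network with $n$ hidden layers of six neurons approximates $wx$ on $[-R,R]^2$ with error at most $4^{-n}R^2$.*

*Proof.* We allow signed factors and sort them by magnitude:

$$
p=\frac{|a+b|+|a-b|}{2}=\max(|a|,|b|),
\qquad
q=\frac{|a+b|-|a-b|}{2}=\operatorname{sign}(ab)\min(|a|,|b|).
$$

The step $(a,b,c)\mapsto(q,\ p-\eta,\ c+\eta q)$ preserves $ab+c$, because $pq=ab$. It uses the six neurons $\mathrm{ReLU}(\pm a\pm b)$ and $\mathrm{ReLU}(\pm c)$. If $|a|+|b|\le2\eta$, then

$$
|q|+|p-\eta|=\max\big(|q|+p-\eta,\ \ |q|-p+\eta\big)\le\eta .
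$$

Start from $(w,x,0)$ and use the step sizes $R,R/2,\dots,R/2^{n-1}$. At the end, $|a|+|b|\le R/2^{n-1}$, so $|wx-c|=|ab|\le4^{-n}R^2$. $\square$

With this multiplier, both constructions of Appendix A need only $\mathcal O(\log(2+1/\varepsilon))$ hidden neurons. The logarithmic rate for multiplication is due to Yarotsky [2]. In the coordinates $a\pm b$, the step above is a form of the folding used in [2, 6, 8].
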